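\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Multi-linear Gaussian Processes Meet Volume Sampling:\\
Learning Curves to Within Three Examples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-linear Gaussian processes (MLGP) give a probabilistic account of low-rank tensor regression. Their learning curves are predicted by a system of self-consistency equations, whose derivation rests on an uncontrolled approximation. In this paper, we prove that for Gaussian features the prediction is correct to within three examples per task. The bound is two-sided, has no remainder term, and holds for the whole average posterior covariance. It requires no condition on the number of tasks, the dimension, the noise levels, or the spectrum and rank of the prior. A shift of one example is necessary. For independent sub-Gaussian features a logarithmic shift suffices, up to a small additive term. The proofs pass through volume sampling, under which we show that the equations are correct to within one example per task for every kernel and every input distribution.
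\end{abstract}

\section{Introduction}
Prediction problems often come in large families indexed by several attributes, such as a school and a year, or a customer and an aspect of a product. Low-rank tensor regression shares data across such a family. \citet{yu2017} related it to a Gaussian process (GP) whose covariance is a Kronecker product, the multi-linear Gaussian process (MLGP). The benefit of sharing is then measured by the learning curve, that is, the average Bayes error of each task as a function of all the sample sizes.

The main theorem of \citet[Theorem 2.2]{yu2017} describes this curve by one self-consistency equation per task. The equations go back to \citet{sollich2002} for a single task and to \citet{ashton2012} for several. In each derivation, the expectation of a ratio is replaced by a ratio of expectations, and the sample sizes are treated as continuous. The result is often accurate in simulations, but it is not an identity and it comes with no error bound. An error bound is hardest to obtain in the setting that motivates tensor models, where tasks are many, the prior is singular, and no task has much data.

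Meanwhile, volume sampling \citep{deshpande2006} draws a design with probability proportional to a determinant. This weight cancels the denominator of the posterior covariance, so that the expectation of the ratio really is a ratio of expectations. Two questions follow. How far is the volume-sampled curve from the self-consistency equations? And how many independent examples is a volume sample worth?

In this paper, we answer both questions in units of examples per task. For every kernel, the volume-sampled curve lies between the solutions of the equations with one more and one fewer example per task. For Gaussian features, the usual curve lies between the volume-sampled curves with two more and two fewer examples. All four constants are sharp. Together they turn the theorem of \citet{yu2017} into a two-sided inequality with a shift of three, valid for every prior covariance. We then treat independent sub-Gaussian features, with a logarithmic shift, and features with concentrated quadratic forms, with a square-root shift.

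Our goal differs from that of existing deterministic equivalents for ridge regression \citep{cheng2024,misiakiewicz2024,wu2026}. Those results bound the error at the same sample size. Their bounds depend on the spectrum and the regularization, and they concern one population or a fixed number of them. Measuring the error along the sample size axis removes all of these dependencies.

\section{The Learning Curve and Its Counterparts}
\subsection{Multi-linear Gaussian Processes}
There are $T$ tasks. Write $\R^d=\R^{d_1}\oplus\dots\oplus\R^{d_T}$, and let $P_s$ be the orthogonal projection onto block $s$. An example for task $s$ consists of a feature vector $\psi\sim\mu_s$, which lies in block $s$, and a response
\[
y=\psi^\top w+\sigma_s\xi,\qquad w\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,1),\qquad \E_{\mu_s}\psi\psi^\top=P_s .
\]
The vector $w$ is common to all examples, the noise variables are independent, and $\sigma_s>0$.

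For MLGP, $\psi$ lists the eigenfunctions of the input kernel at the input point, and $\Sigma=K_3\otimes K_2\otimes\Lambda$, with further factors for a deeper hierarchy. Here $\Lambda$ holds the kernel eigenvalues and $K_2,K_3$ are the task covariances. We allow any $\Sigma\succeq0$. After whitening each block, this covers tasks with arbitrary and different input covariances. We call the features \emph{Gaussian} if $\mu_s=\mathcal N(0,P_s)$, as in tensor regression with a linear kernel and centered Gaussian inputs. Like \citet{yu2017}, we use finitely many features. Appendix \ref{app:infinite} passes to infinite expansions.

For $Y\succeq0$ define
\[
\cG(Y)=\Sigma^{1/2}\big(I+\Sigma^{1/2}Y\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},\qquad
\cD(Y)=\det\big(I+\Sigma^{1/2}Y\Sigma^{1/2}\big).
\]
If $\Sigma$ is invertible, then $\cG(Y)=(\Sigma^{-1}+Y)^{-1}$. Given sample sizes $n\in\N^T$, where $\N=\{0,1,\dots\}$, draw independent features $\psi_{s,j}\sim\mu_s$ and put $W_n=\sum_s\sigma_s^{-2}\sum_{j\le n_s}\psi_{s,j}\psi_{s,j}^\top$. The posterior covariance of $w$ is $\cG(W_n)$. Its average, and the learning curve of task $t$, are
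\[
G(n)=\E\,\cG(W_n),\qquad \epsilon_t(n)=\tr P_tG(n).
\]

The self-consistency equations make sense for real sample sizes $m\in[0,\infty)^T$. They read
\begin{equation}\label{eq:sc}
S(m)=\cG\Big(\sum_{s=1}^T\frac{m_s}{\sigma_s^2+\epsilon^\star_s(m)}P_s\Big),\qquad \epsilon^\star_t(m)=\tr P_tS(m).
\end{equation}
The solution is unique, and $S(m)$ is non-increasing in every $m_s$ (Lemma \ref{lem:fixed}). Theorem 2.2 of \citet{yu2017} is the assertion that $\epsilon_t(n)=\epsilon_t^\star(n)$.\footnote{Equation \eqref{eq:sc} covers full-rank and rank-deficient priors at once. If the argument $U$ of $\cG$ is invertible, then $\cG(U)=\Sigma-\Sigma(U^{-1}+\Sigma)^{-1}\Sigma$. The rank-deficient formula in \citet{yu2017} has both outer factors $\Sigma$ on the right, which gives the same matrix when $U$ commutes with $\Sigma$.}

For a non-negative scalar or vector $c$, we shift sample sizes by
\[
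(n\oplus c)_s=(n_s+c_s)\,\mathbf 1\{n_s>0\},\qquad (n\ominus c)_s=\max(n_s-c_s,0).
\]
Tasks without data are thus never shifted.

\subsection{Volume Sampling}
Volume sampling keeps $n_s$ examples in task $s$, but reweights the law of the inputs by $\det(K+D)$. Here $K$ is the kernel matrix of the training set and $D$ is the noise covariance. The weight is proportional to $\cD(W_n)$, so the average posterior covariance becomes
\[
V(n)=\frac{\E[\cD(W_n)\,\cG(W_n)]}{\E\,\cD(W_n)} .
\]
This matrix can be computed exactly. For a polynomial $p$ in $z_1,\dots,z_T$, write $\cL_np=\prod_s(1+\partial_{z_s})^{n_s}p\,|_{z=0}$. Then for every $v\in\R^d$,
\begin{equation}\label{eq:V}
v^\top V(n)v=\partial_h\log\cL_n\,\cD\Big(\sum_s z_s\sigma_s^{-2}P_s+hvv^\top\Big)\Big|_{h=0}
\end{equation}
(see Appendix \ref{app:stable}). In particular, $V(n)$ does not depend on the laws $\mu_s$.

\subsection{Connection Between Two Designs}
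For Gaussian features, independent and volume-sampled designs are worth the same up to two examples per task.

\begin{proposition}\label{prop:gauss}
For Gaussian features and all $T$, $\Sigma$, $\sigma$ and $n$,
\[
V(n\oplus2)\preceq G(n)\preceq V(n\ominus2).
\]
\end{proposition}

The proof, in Appendix \ref{app:gauss}, reveals the volume sample one task at a time. Given the earlier tasks, the design of the next task is a mixture of Gaussian matrices weighted by a squared minor. We show that such a matrix with $m$ rows is an orthogonal compression of a Gaussian matrix with $m+2$ rows, and can itself be compressed to a Gaussian matrix with $m-2$ rows.

\subsection{Theoretical Analysis}
We first show that, under volume sampling, the self-consistency equations hold for every kernel and every input distribution.

\begin{proposition}\label{prop:volume}
For all feature laws $\mu_s$ and all $T$, $\Sigma$, $\sigma$ and $n$,
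\[
S(n\oplus1)\preceq V(n)\preceq S(n\ominus1).
\]
\end{proposition}

The proof is in Appendix \ref{app:volume}. Both $S$ and $V$ come from logarithmic derivatives of one real stable polynomial. For $S$ the variable $z_s$ is evaluated at a point, while for $V$ it is removed by $(1+\partial_{z_s})^{n_s}$. We replace the first operation by the second, one task at a time. With a margin of one example, each replacement moves the errors of all the other tasks in the direction that preserves their own margins. Hence nothing accumulates over the $T$ steps.

Our main theorem concerns the usual independent design.

\begin{theorem}\label{thm:main}
Let $T\ge1$, $\Sigma\succeq0$, $\sigma_1,\dots,\sigma_T>0$ and $n\in\N^T$ be arbitrary.
\begin{enumerate}
\item[(a)] For Gaussian features,
\[
S(n\oplus3)\preceq G(n)\preceq S(n\ominus3).
\]
In particular, $\epsilon_t^\star(n\oplus3)\le\epsilon_t(n)\le\epsilon_t^\star(n\ominus3)$ for every task $t$.
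\item[(b)] Suppose that under each $\mu_s$ the coordinates of $\psi$ are independent and centered, with sub-Gaussian norm at most $\kappa$. Then for every $\delta\in(0,1)$,
\begin{equation}\label{eq:general}
S(n\oplus\Delta)-\delta\Sigma\preceq G(n)\preceq S(n\ominus\Delta)+\delta\Sigma,
\end{equation}
where $\Delta_s=C\log\big((n_s+2)T/\delta\big)$ and $C$ depends only on $\kappa$.
\item[(c)] Suppose instead that there are $C_0,c_0>0$ and $\beta\ge1$ such that, for every $s$, every $A\succeq0$ on block $s$ and every $\tau>0$,
\begin{equation}\label{eq:conc}
\PR_{\mu_s}\big(|\psi^\top A\psi-\tr A|>\tau\|A\|_F\big)\le C_0\exp(-c_0\tau^{1/\beta}).
\end{equation}
Then \eqref{eq:general} holds with $\Delta_s=C\big(\sqrt{n_s}+\log^{2\beta}(T/\delta)\big)$, where $C$ depends only on $C_0,c_0,\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{prop:gauss} and \ref{prop:volume} give
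\[
S(n\oplus3)\preceq V(n\oplus2)\preceq G(n)\preceq V(n\ominus2)\preceq S(n\ominus3),
\]
which is (a). For (b) and (c), Appendix \ref{app:general} exchanges independent and volume-sampled examples one at a time. It proves that
\begin{equation}\label{eq:exchange}
V(n\oplus2\Gamma)-\delta\Sigma\preceq G(n)\preceq V(n\ominus\Gamma)+\delta\Sigma
\end{equation}
for an integer vector $\Gamma$ with $2\Gamma_s+1\le\Delta_s$ whenever $n_s>0$. Proposition \ref{prop:volume} and the monotonicity of $S$ then give \eqref{eq:general}.
\end{proof}

No constant depends on the noise or the prior, so the inequalities persist in the noiseless and flat-prior limits. They also bound the relative error of the unshifted equations.

\begin{corollary}\label{cor:relative}
For Gaussian features and $n\ne0$, let $r=\min_{s:\,n_s>0}\,n_s\sigma_s^2/(\sigma_s^2+\epsilon_s^\star(n))$. Then
\[
(1-3/r)\,G(n)\preceq S(n)\preceq(1+3/r)\,G(n).
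\]
Hence $|\epsilon_t^\star(n)-\epsilon_t(n)|\le3\epsilon_t(n)/r$ for every task $t$.
\end{corollary}

The short proof is in Appendix \ref{app:fixed}. Suppose that each predicted error is at most a constant times the noise variance. Then the relative error is of order $1/\min_{s:\,n_s>0}n_s$, however many tasks there are.

\subsection{Relation to Other Results}
In the GP literature, \citet{opper1999} proved the general lower bound that drops $\epsilon_s^\star$ from the denominators in \eqref{eq:sc}. For a single task it tends to zero with the noise. \citet{chai2009} gave upper and lower bounds for two tasks.

In random matrix theory, \eqref{eq:sc} is the deterministic equivalent of a resolvent. For a fixed number of Gaussian classes in the proportional limit, see \citet{benaych2016}. For one population, \citet{derezinski2020b} bound the expected noiseless residual in the semidefinite order when the sample size is below the stable rank. \citet{cheng2024} and \citet{misiakiewicz2024} give dimension-free bounds. The resolvent bound of the latter has relative error $n^{-1/2}$, times logarithms and a power of a parameter that depends on the spectrum and the ridge.

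The closest result for several populations is that of \citet{wu2026}, whose assumption on the features is \eqref{eq:conc}. They take a fixed number of populations with commuting covariances, and impose a lower bound involving the ridge. Their error is additive, of order $(\sum_s1/n_s)^{1/2}$ times spectral and logarithmic factors. Theorem \ref{thm:main} has none of these restrictions. It covers the expected ridge resolvent for arbitrary covariances $C_s$: take $w_s=C_s^{1/2}\theta$ with an isotropic prior on $\theta$, and add a task without data whose parameter is $\theta$. On the other hand, the three ridge papers prove high-probability statements about the risk at a fixed target. We study only the average posterior covariance.

Our proofs borrow several ideas. \citet{derezinski2020a} used a determinantal design as a solvable surrogate for an independent one. \citet{belhadji2020} computed the noiseless single-task case of \eqref{eq:V}. \citet{barthelme2019} showed that determinantal processes of fixed and of varying size are asymptotically equivalent, and Proposition \ref{prop:volume} is a finite-sample comparison of this kind with $T$ size constraints. \citet{derezinski2019} observed that weighting a Gaussian design with at least $d$ rows by its Gram determinant adds two degrees of freedom, which is the starting point of Proposition \ref{prop:gauss}. Formula \eqref{eq:V} is a form of the mixed characteristic polynomial of \citet{marcus2015}, and our induction over tasks is modeled on their barrier argument. Its one-variable step uses the theorem of \citet{darroch1964}.

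\section{Examples}
We work out several cases in closed form. They illustrate the bounds and show which parts of them are necessary.

\subsection{Low-Rank Tensor Regression}
Let $K_2$ and $K_3$ be orthogonal projections of ranks $R_2$ and $R_3$ with constant diagonals, and let $\Lambda=\lambda I_{R_1}$. This is a Tucker model with known factors and a Gaussian core with $R=R_1R_2R_3$ entries. Suppose that the features are Gaussian, all noise levels equal $\sigma$, and $N$ examples are divided equally among the tasks.

With $m$ examples per task, \eqref{eq:sc} is solved by $S=\cG(uI)$, where $u\sigma^2+(R/T)\lambda u/(1+\lambda u)=m$. For $mT>R$, this gives $\epsilon_t^\star\to\sigma^2R/(mT-R)$ as $\lambda\to\infty$. Hence, whenever $N>R+3T$,
\[
\frac{\sigma^2R}{N-R+3T}\le\lim_{\lambda\to\infty}\epsilon_t\le\frac{\sigma^2R}{N-R-3T}\qquad\text{for every task }t.
\]

\subsection{Sharpness of the Shifts}
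Take one task, Gaussian features and $\sigma=1$. For $\Sigma=\diag(\lambda_i)$, formula \eqref{eq:V} becomes
\[
V(m)_{ii}=\lambda_i\,\frac{[z^m]\,e^z\prod_{j\ne i}(1+\lambda_jz)}{[z^m]\,e^z\prod_j(1+\lambda_jz)},
\]
where $[z^m]$ extracts a coefficient. We also use that the inverse of a standard $p\times p$ Wishart matrix with $k>p+1$ degrees of freedom has mean $I/(k-p-1)$.

First let $\Sigma=\lambda I_p$ and $\lambda\to\infty$. For $m>p+1$,
\[
G(m)\to\frac{I}{m-p-1},\qquad V(m)\to\frac{I}{m-p+1},\qquad S(m)\to\frac{I}{m-p}.
\]
In the limit, and for $n>p+3$, we get $G(n)=V(n-2)=S(n-1)$ and $V(n)=S(n+1)$. The relative error in Corollary \ref{cor:relative} is exactly $1/r$.

Next let $\Sigma=\diag(1,\lambda I_p)$ and $m<p-1$. Write the design matrix as $[x,X]$, where $x$ is its first column. The first diagonal entry of $\cG(W_m)$ is $1/(1+x^\top(I+\lambda XX^\top)^{-1}x)$. As $\lambda\to\infty$,
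\[
\lambda(1-G(m)_{11})\to\frac{m}{p-m-1},\quad
\lambda(1-V(m)_{11})\to\frac{m}{p-m+1},\quad
\lambda(1-S(m)_{11})\to\frac{m}{p-m}.
\]
Now let $n\to\infty$ with $p-n\ge4$ fixed. To leading order, $G(n)$ matches $V(n+2)$ and $S(n+1)$, while $V(n)$ matches $S(n-1)$, and no smaller shifts match.

Thus all four constants in Propositions \ref{prop:gauss} and \ref{prop:volume} are optimal, and neither shift in Theorem \ref{thm:main}(a) can be less than one. The entry $G_{11}$ is the Bayes error of an added task without data whose parameter is the first coordinate of $w$. For general priors, the unshifted equations therefore give neither an upper nor a lower bound.

\subsection{Non-Gaussian Features}
Independent designs need some hypothesis on the features, as \citet{sollich2002} pointed out. Take one task, $\Sigma=I/d$, and $\psi$ uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. In the noiseless limit, $\epsilon(n)=(1-1/d)^n$, while $\epsilon^\star(m)=\max(1-m/d,0)$. At $n=2d$, a shift proportional to $n$ is required.

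The term $\log(T/\delta)$ in part (b) is also necessary. Let $T\ge3$ and $d_s=1$, and let $\psi$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Let $w_T,g_1,\dots,g_{T-1}$ be independent standard Gaussians, let $\bar g$ be the mean of the $g_s$, and put $w_s=w_T/(T-1)+\lambda(g_s-\bar g)$ for $s<T$. Then $w_T=\sum_{s<T}w_s$. Give $k$ examples with noise level $\sigma$ to each task $s<T$, and none to task $T$.

If $m_s\ge2$ for all $s<T$, then \eqref{eq:sc} gives $\epsilon_s^\star\le(\sigma^2+\epsilon_s^\star)/2$ for these tasks. So $\epsilon_s^\star\le\sigma^2$, and $\epsilon_T^\star(m)\le T^2\sigma^2\to0$ as $\sigma\to0$. However, with probability $1-(1-2^{-k})^{T-1}$, some task $s<T$ has only zero features. The posterior variance of $w_T$ then tends to one as $\lambda\to\infty$, uniformly in $\sigma$, because any $T-2$ of the variables $g_s-\bar g$ have a non-singular covariance. For $\delta\le1/2$ and $k=\lfloor\log_2((T-1)/(2\delta))\rfloor$, this probability is at least $1-e^{-2\delta}>\delta$. So \eqref{eq:general} fails if $\Delta_s\le k-2$ for all $s<T$.

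\section{Discussion and Conclusion}
We have shown that the self-consistency equations for MLGP are accurate once their error is counted in examples per task. The count is at most one under volume sampling for any kernel, and at most three under independent sampling with Gaussian features. Neither number depends on the depth of the task hierarchy, the ranks, or the number of tasks.

Several questions remain. The best constant in Theorem \ref{thm:main}(a) lies between one and three, and we have not determined it. We do not know whether the terms $\log n_s$ in (b) and $\sqrt{n_s}$ in (c) are needed. Our upper bound also discards every task with at most three examples, so very sparse designs call for a different analysis. Finally, the prior is known here, as it is in the theorem of \citet{yu2017}. The cost of learning the factors $K_2,K_3$ is not included.

\newpage
\appendix
\section{Supplementary: Proofs}
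Dividing block $s$ of $w$ by $\sigma_s$ transforms $\Sigma$, $G$, $V$ and $S$ by the same congruence, and leaves $r$ unchanged. We therefore assume $\sigma_s=1$ throughout. The following facts are immediate from the definitions. We have $0\preceq\cG(Y)\preceq\Sigma$, the map $\cG$ is non-increasing in the semidefinite order, and $c\,\cG(cY)$ is non-decreasing in $c>0$. Moreover,
\begin{equation}\label{eq:det}
\cD(Y+A)=\cD(Y)\det\big(I+\cG(Y)A\big).
\end{equation}

\subsection{The Fixed Point}\label{app:fixed}
For $u\in[0,\infty)^T$, write $U=\sum_su_sP_s$ and $\nu_s(u)=u_s(1+\tr P_s\cG(U))$. Equation \eqref{eq:sc} says that $S(m)=\cG(U)$ with $\nu(u)=m$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:fixed}
The equation $\nu(u)=m$ has a solution for every $m\in[0,\infty)^T$, and $\nu(u)\le\nu(u')$ implies $u\le u'$. Hence the solution is unique, and $S$ is non-increasing.
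\end{lemma}

\begin{proof}
The map $u\mapsto\big(m_s/(1+\tr P_s\cG(U))\big)_s$ is continuous from $\prod_s[0,m_s]$ to itself, so it has a fixed point by Brouwer's theorem.

Suppose that $\nu(u)\le\nu(u')$. If $u'_s=0$, then $u_s=0$. If $u\le u'$ fails, then $c=\max_{s:\,u_s'>0}u_s/u_s'$ exceeds one, and $\cG(U)\succeq\cG(cU')\succeq\cG(U')/c$. At an index attaining the maximum, $\nu_s(u)\ge u_s'(c+\tr P_s\cG(U'))>\nu_s(u')$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relative}]
Let $\nu(u)=n$, so that $r=\min_{s:\,n_s>0}u_s$. For $c=1+3/r$ we have $\nu(cu)\ge n+(c-1)u\ge n\oplus3$. Theorem \ref{thm:main}(a) and Lemma \ref{lem:fixed} give
\[
G(n)\succeq S(n\oplus3)\succeq\cG(cU)\succeq S(n)/c .
\]
If $r>3$, take $c=1-3/r$. Then $\nu(cu)\le n-(1-c)u\le n\ominus3$, so $G(n)\preceq\cG(cU)\preceq S(n)/c$. If $r\le3$, the left inequality of the corollary is trivial.
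\end{proof}

\subsection{Stable Polynomials}\label{app:stable}
A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Let $\cP$ be the class of stable polynomials with non-negative coefficients and positive constant term. We need two standard facts \citep{borcea2008,marcus2015}, and recall their proofs.

First, if $Y,A_1,\dots,A_k\succeq0$, then $\cD(Y+\sum_lz_lA_l)\in\cP$. By \eqref{eq:det}, this polynomial is a positive multiple of $\det(I+\sum_lz_lB_l)$ with $B_l\succeq0$. Splitting each $B_l$ into rank-one terms expresses the coefficients as sums of Gram determinants, so they are non-negative. Suppose that $(I+\sum_lz_lB_l)x=0$ and all $\operatorname{Im}z_l>0$. Multiplying by $x^*$ and taking imaginary parts gives $B_lx=0$ for all $l$, hence $x=0$.

Second, $\cP$ is closed under fixing a variable at a non-negative value, and under $1+\partial_z$. The former follows from Hurwitz's theorem. For the latter, fix the other variables in the upper half-plane. The roots $\rho_j$ of $p$ in $z$ then satisfy $\operatorname{Im}\rho_j\le0$, so
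\begin{equation}\label{eq:im}
\operatorname{Im}\frac{\partial_zp}{p}=\operatorname{Im}\sum_j\frac1{z-\rho_j}\le0
\qquad\text{if }\operatorname{Im}z\ge0\text{ and }p\ne0.
\end{equation}
For $\operatorname{Im}z>0$, the inequality is strict unless the sum is empty. Thus $1+\partial_zp/p\ne0$.

For $\psi\sim\mu_s$, identity \eqref{eq:det} gives
\[
\E\,\cD(Y+\psi\psi^\top)=\cD(Y)\big(1+\tr P_s\cG(Y)\big)=(1+\partial_z)\cD(Y+zP_s)\big|_{z=0}.
\]
Applying this to one example after another yields
\begin{equation}\label{eq:mixed}
\E\,\cD(Y+W_n)=\cL_n\,\cD\Big(Y+\sum_sz_sP_s\Big).
\end{equation}
Since $\cD(W_n+hvv^\top)=\cD(W_n)(1+h\,v^\top\cG(W_n)v)$, taking $Y=hvv^\top$ proves \eqref{eq:V}.

\begin{lemma}\label{lem:fractions}
Let $p(z,y)\in\cP$ and fix $y\ge0$. Put $a(z)=p(z,y)$ and $b(z)=\partial_yp(z,y)$. Then $a(z)=a(0)\prod_{i=1}^k(1+\lambda_iz)$ with $\lambda_i>0$, and
\[
\frac{b(z)}{a(z)}=c_0+\sum_{i=1}^k\frac{c_i}{1+\lambda_iz}\qquad\text{with }c_0,\dots,c_k\ge0 .
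\]
In particular, $b/a$ is non-increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $a\in\cP$, its roots are real and negative. By \eqref{eq:im} in the variable $y$, the real rational function $b/a$ has non-positive imaginary part on the upper half-plane. Its leading term at a pole shows that the pole is simple, with positive residue. Its leading term at infinity shows that its polynomial part is $c_0-c'z$ with $c'\ge0$. Finally, $b/a\ge0$ on $[0,\infty)$ forces $c'=0$ and $c_0\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
\begin{lemma}\label{lem:wishart}
Let $\Omega_m=X^\top X$, where $X$ is an $m\times p$ standard Gaussian matrix, and put $\Omega_m=0$ for $m\le0$. Let $B\succeq0$, and let $\varphi$ be bounded, measurable and non-increasing in the semidefinite order. Then for $m\ge1$,
\[
\E\varphi(\Omega_{m+2})\le\frac{\E[\det(I+B\Omega_m)\varphi(\Omega_m)]}{\E\det(I+B\Omega_m)}\le\E\varphi(\Omega_{m-2}).
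\]
\end{lemma}

\begin{proof}
In an eigenbasis of $B$, the weight $\det(I+B\Omega_m)$ is a non-negative combination of the minors $\det(X_J^\top X_J)$, where $J$ runs over sets of at most $m$ columns. It suffices to treat one such weight.

We may further assume $|J|=m$. Otherwise, append $m-|J|$ independent Gaussian columns to $X$, add them to $J$, and let $\varphi$ ignore them. Averaging the new weight over these columns gives $(m-|J|)!$ times the old weight, and $\varphi$ remains non-increasing.

Under the weighted law we then have $X=[A,Z]$. The $m\times m$ matrix $A$ has density proportional to $\det(A)^2e^{-\|A\|_F^2/2}$, and $Z$ is an independent standard Gaussian matrix. The law of $A$ is invariant under transposition, and under orthogonal multiplication on either side. The $m\times m$ Wishart density with $k\ge m$ degrees of freedom is proportional to $\det(\Omega)^{(k-m-1)/2}e^{-\tr\Omega/2}$. Hence both $A^\top A$ and $AA^\top$ are Wishart with $m+2$ degrees of freedom.

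Two matrices of the same size with the same Gram matrix differ by an orthogonal factor. So the law of a left-invariant random matrix $M$ is determined by that of $M^\top M$, and the law of a right-invariant one by that of $MM^\top$.

\emph{Left inequality.} Take an independent Haar orthogonal matrix $Q$ of size $m+2$, and an independent standard Gaussian matrix $Z'$ with two rows. Set
\[
\widehat X=Q\begin{pmatrix}A&Z\\0&Z'\end{pmatrix}.
\]
The first $m$ columns are left-invariant with Gram matrix $A^\top A$, so they are standard Gaussian. The other columns are standard Gaussian conditionally on $(Q,A)$. Thus $\widehat X^\top\widehat X$ has the law of $\Omega_{m+2}$, and $\widehat X^\top\widehat X\succeq X^\top X$.

\emph{Right inequality.} This is trivial for $m\le2$. For $m\ge3$, let $H_1$ and $H_2$ be standard Gaussian of sizes $m\times m$ and $m\times2$, and let $Q$ be Haar orthogonal of size $m$. Take these independent of each other and of $Z$. We may realize $A$ as
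\[
A=(H_1H_1^\top+H_2H_2^\top)^{1/2}Q .
\]
Choose, measurably in $H_2$, an $(m-2)\times m$ matrix $O$ with orthonormal rows and $OH_2=0$. Then $OA$ is right-invariant, and $(OA)(OA)^\top=(OH_1)(OH_1)^\top$. Since $OH_1$ is standard Gaussian, so is $OA$. Also, $OZ$ is standard Gaussian conditionally on $(H_1,H_2,Q)$. Thus $(OX)^\top OX$ has the law of $\Omega_{m-2}$, and $(OX)^\top OX\preceq X^\top X$.
\end{proof}

To prove the proposition, fix $v\in\R^d$ and $m\in\N^T$. Let $W^1,\dots,W^T$ be the contributions of the tasks to $W_m$ under volume sampling. Let $\widehat W^1,\dots,\widehat W^T$ be the contributions to $W_n$ from a separate, independent Gaussian design. Put
\[
\phi_s=\E\,v^\top\cG\big(W^1+\dots+W^s+\widehat W^{s+1}+\dots+\widehat W^T\big)v ,
\]
so that $\phi_0=v^\top G(n)v$ and $\phi_T=v^\top V(m)v$.

Condition on $W^1,\dots,W^{s-1}$. By \eqref{eq:det}, the density of $W^s$ with respect to the law of $\Omega_{m_s}$ on block $s$ is proportional to
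\[
\E_Y\big[\cD(Y)\det\big(I+P_s\cG(Y)P_s\,W^s\big)\big].
\]
Here $Y$ is the sum of $W^1,\dots,W^{s-1}$ and of independent unweighted contributions, with sizes $m_{s+1},\dots,m_T$, from the later tasks. So the conditional law of $W^s$ is a mixture of the weighted laws in Lemma \ref{lem:wishart}. Apply that lemma to the bounded non-increasing function
\[
\varphi(\Omega)=\E_{\widehat W}\,v^\top\cG\big(W^1+\dots+W^{s-1}+\Omega+\widehat W^{s+1}+\dots+\widehat W^T\big)v .
\]
For $m=n\ominus2$ this gives $\phi_s\ge\phi_{s-1}$, where the case $m_s=0$ follows directly from monotonicity. For $m=n\oplus2$ it gives $\phi_s\le\phi_{s-1}$, with equality if $n_s=0$. Chaining these inequalities over $s$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:volume}}\label{app:volume}
The theorem of \citet{darroch1964} states that a finite sum $\Xi$ of independent Bernoulli variables has a unimodal law, each of whose modes differs from $\E\Xi$ by less than one. Hence, for an integer $m\ge1$,
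\begin{equation}\label{eq:darroch}
\begin{aligned}
\E\Xi\le m-1&\ \Longrightarrow\ \PR(\Xi=m)\le\PR(\Xi=m-1),\\
\E\Xi\ge m&\ \Longrightarrow\ \PR(\Xi=m)\ge\PR(\Xi=m-1).
\end{aligned}
\end{equation}
This remains true if $\Xi$ also contains an independent Poisson summand, since that summand is a limit in law of binomial variables with the same mean.

\begin{lemma}\label{lem:step}
Let $p(z,y)\in\cP$, $m\in\N$ and $u,y\ge0$. Put
\[
q(y)=(1+\partial_z)^mp(z,y)\big|_{z=0},\qquad \nu=u\big(1+\partial_z\log p(u,y)\big).
\]
\begin{enumerate}
\item[(i)] If $\nu\le m-1$ or $u=0$, then $\partial_y\log q(y)\le\partial_y\log p(u,y)$.
\item[(ii)] If $m\ge1$ and $\nu\ge m+1$, or if $m=u=0$, then $\partial_y\log q(y)\ge\partial_y\log p(u,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:fractions}, and let $a_i(z)=a(z)/(1+\lambda_iz)$. For any polynomial $g$ we have $(1+\partial_z)^mg(0)=m!\,[z^m]e^zg(z)$. Therefore
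\begin{equation}\label{eq:two}
\partial_y\log q(y)=c_0+\sum_{i\ge1}c_i\frac{[z^m]e^za_i(z)}{[z^m]e^za(z)},\qquad
\partial_y\log p(u,y)=c_0+\sum_{i\ge1}\frac{c_i}{1+\lambda_iu}.
\end{equation}
Each ratio of coefficients is at most one, and equals one if $m=0$. This settles the cases with $u=0$.

In the remaining cases, $u>0$ and $m\ge1$. Let $\Xi=\xi_0+\sum_{i\ge1}\xi_i$ have independent summands, where $\xi_0$ is Poisson with mean $u$ and $\xi_i$ is Bernoulli with mean $\pi_i=\lambda_iu/(1+\lambda_iu)$. Then $\E\Xi=\nu$, and for $i\ge1$,
\[
\E\,\tau^{\Xi}=\frac{e^{u\tau}a(u\tau)}{e^ua(u)},\qquad
\E\big[\tau^{\Xi}\mathbf 1\{\xi_i=0\}\big]=\frac{e^{u\tau}a_i(u\tau)}{e^ua(u)} .
\]
So the two multipliers of $c_i$ in \eqref{eq:two} are $\PR(\xi_i=0\mid\Xi=m)$ and $\PR(\xi_i=0)$. With $\Xi_i=\Xi-\xi_i$, their ratio is
\[
\frac{\PR(\Xi_i=m)}{(1-\pi_i)\PR(\Xi_i=m)+\pi_i\PR(\Xi_i=m-1)} .
\]
In case (i) we have $\E\Xi_i\le m-1$, so the ratio is at most one by \eqref{eq:darroch}. In case (ii) we have $\E\Xi_i\ge m$, so it is at least one.
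\end{proof}

To prove the proposition, fix $v\in\R^d$ and define polynomials in $\cP$ by
\[
p_0(z,h)=\cD\Big(\sum_sz_sP_s+hvv^\top\Big),\qquad
p_j=(1+\partial_{z_j})^{n_j}p_{j-1}\big|_{z_j=0}\quad(1\le j\le T).
\]
Let $\nu(u)=n\ominus1$. Below, every logarithmic derivative is evaluated at $h=0$ and at $z_s=u_s$ for the remaining variables. By \eqref{eq:det} and \eqref{eq:V},
\[
u_s(1+\partial_{z_s}\log p_0)=(n\ominus1)_s,\qquad
\partial_h\log p_0=v^\top S(n\ominus1)v,\qquad
\partial_h\log p_T=v^\top V(n)v .
\]
We claim that
\begin{equation}\label{eq:induction}
\partial_y\log p_j\le\partial_y\log p_0\qquad\text{for every }y\in\{z_{j+1},\dots,z_T,h\}.
\end{equation}
This is trivial for $j=0$. Assume it for $j-1$. Taking $y=z_j$ shows that either $u_j=0$ or $u_j(1+\partial_{z_j}\log p_{j-1})\le n_j-1$. Now take $y\in\{z_{j+1},\dots,z_T,h\}$, and fix all variables of $p_{j-1}$ other than $z_j$ and $y$ at their values. Lemma \ref{lem:step}(i) gives $\partial_y\log p_j\le\partial_y\log p_{j-1}$, which proves \eqref{eq:induction}. The case $j=T$, $y=h$ is the upper bound.

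For the lower bound, let $\nu(u)=n\oplus1$ and reverse the inequality in \eqref{eq:induction}. The induction hypothesis now gives either $n_j=u_j=0$, or $n_j\ge1$ and $u_j(1+\partial_{z_j}\log p_{j-1})\ge n_j+1$. Lemma \ref{lem:step}(ii) completes the step. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}\label{app:general}
It remains to prove \eqref{eq:exchange}. Fix $v$ with $v^\top\Sigma v=1$. This suffices, because all the quadratic forms involved vanish when $v^\top\Sigma v=0$. For $Y\succeq0$ and $m\in\N^T$, define
\[
Z(Y,m)=\E\,\cD(Y+W_m),\qquad f(Y,m)=\partial_h\log Z(Y+hvv^\top,m)\big|_{h=0}.
\]
Write $\cG$ for $\cG(Y+W_m)$, and $\langle\cdot\rangle$ for the expectation weighted by $\cD(Y+W_m)$. Then $f(Y,m)=\langle v^\top\cG v\rangle\in[0,1]$. Let $e_s$ be the $s$th unit vector of $\N^T$. The next lemma compares the gain from one given example with the gain from one volume-sampled example.

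\begin{lemma}\label{lem:gain}
Fix $Y$, $m$ and $s$, and put $k=m_s+1$. There are matrices $A,F\succeq0$ on block $s$, with $\tr A<1$ and $\|A\|\le1/k$, such that for every $x$ in block $s$,
\[
f(Y,m)-f(Y+xx^\top,m)=\frac{x^\top Fx}{1+x^\top Ax-\tr A},\qquad
f(Y,m)-f(Y,m+e_s)=\tr F .
\]
\end{lemma}

\begin{proof}
Let $\gamma=f(Y,m)$, $B=P_s\langle\cG\rangle P_s$ and $\Theta=P_s\big\langle(v^\top\cG v)\cG-\cG vv^\top\cG\big\rangle P_s$. By \eqref{eq:det},
\begin{equation}\label{eq:bilinear}
\frac{Z(Y+zxx^\top+hvv^\top,m)}{Z(Y,m)}=1+z\,x^\top Bx+h\gamma+zh\,x^\top\Theta x .
\end{equation}
By \eqref{eq:mixed}, this polynomial in $(z,h)$ belongs to $\cP$. Lemma \ref{lem:fractions} then shows that
\[
f(Y+zxx^\top,m)=\gamma-\frac{z\,x^\top(\gamma B-\Theta)x}{1+z\,x^\top Bx}
\]
is non-increasing in $z\ge0$. As $x$ is arbitrary, $\gamma B-\Theta\succeq0$. Averaging \eqref{eq:bilinear} over $x\sim\mu_s$ at $z=1$ gives
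\[
Z(Y,m+e_s)=(1+\tr B)Z(Y,m),\qquad f(Y,m+e_s)=\gamma-\frac{\tr(\gamma B-\Theta)}{1+\tr B}.
\]
So both identities hold with $A=B/(1+\tr B)$ and $F=(\gamma B-\Theta)/(1+\tr B)$.

To bound $\|A\|$, let $x$ be a unit vector in block $s$. Since $xx^\top$ has rank one, we can write $\cD(Y+\sum_tz_tP_t+hxx^\top)=p(z)+h\,b(z)$. Substitute $h=-z_s$. Because $P_s-xx^\top\succeq0$, the resulting polynomial $p-z_sb$ has non-negative coefficients. Therefore
\[
Z(Y,m+e_s)=\cL_{m+e_s}p\ge\cL_{m+e_s}(z_sb)=k\,\cL_mb=k\,Z(Y,m)\,x^\top Bx .
\]
Thus $k\,x^\top Bx\le1+\tr B$.
\end{proof}

\paragraph{Moment bounds.}
From now on, $c,C>0$ depend only on the constants in hypothesis (b) or (c). In case (b), the Hanson--Wright inequality \citep[Theorem 1.1]{rudelson2013} states that
\[
\PR\big(|\psi^\top A\psi-\tr A|>\tau\big)\le2\exp\Big(-c\min\Big\{\frac{\tau^2}{\|A\|_F^2},\frac{\tau}{\|A\|}\Big\}\Big)
\]
for every matrix $A$ on block $s$. In particular, \eqref{eq:conc} holds with $\beta=1$. Put $(\alpha,\rho)=(1,1)$ in case (b), and $(\alpha,\rho)=(\frac12,2\beta)$ in case (c).

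In the setting of Lemma \ref{lem:gain}, suppose that $F\ne0$. For $\psi\sim\mu_s$, let
\[
\bar F=F/\tr F,\qquad \omega=\psi^\top\bar F\psi\ge0,\qquad q=1+\psi^\top A\psi-\tr A>0 .
\]
Then $\E\omega=1$, $\|\bar F\|_F\le1$ and $\|A\|_F^2\le\|A\|\tr A\le1/k$. Integrating \eqref{eq:conc} gives $\E\omega^2\le C$ and $\E(q-1)^4\le C/k^2$. By Cauchy--Schwarz, $\E\,\omega(q-1)^2\le C/k$ and $|\E\,\omega(q-1)|\le C/\sqrt k$. In case (b), independence improves the last bound to
\[
|\E\,\omega(q-1)|=\Big|2\tr\bar FA+\sum_i(\E\psi_i^4-3)\bar F_{ii}A_{ii}\Big|\le C\|A\|\le C/k .
\]
So there is a constant $\eta_1\ge1$ such that
\begin{equation}\label{eq:moments}
|\E\,\omega(q-1)|+2\,\E\,\omega(q-1)^2\le\eta_k:=\eta_1k^{-\alpha},\qquad
\PR(q<\tfrac12)\le\zeta_k:=Ce^{-ck^{1/\rho}} .
\end{equation}
The second bound uses Hanson--Wright in case (b), and \eqref{eq:conc} with $\tau=\sqrt k/2$ in case (c).

\paragraph{Exchanging one example.}
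The mean gain from an independent example is
\[
g=\E\big[f(Y,m)-f(Y+\psi\psi^\top,m)\big]=\tr F\cdot\E[\omega/q].
\]
Cauchy--Schwarz gives $\E[\omega/q]\ge1/\E[\omega q]\ge1/(1+\eta_k)$. For an upper bound, note that the gain is at most one on the event $q<\frac12$. For $q\ge\frac12$ we have $1/q\le1-(q-1)+2(q-1)^2$, and the right side is positive for all $q$. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:gain}
\frac{\tr F}{1+\eta_k}\le g\le(1+\eta_k)\tr F+\zeta_k .
\end{equation}
This also holds if $F=0$.

For $l,m\in\N^T$, put $H(l,m)=\E f(W_l,m)$. This is the average posterior variance of $v^\top w$ after $l$ independent examples followed by $m$ volume-sampled ones. We have $H(n,0)=v^\top G(n)v$ and $H(0,m)=v^\top V(m)v$. The function $H$ takes values in $[0,1]$, and by Lemma \ref{lem:gain} it is non-increasing in every coordinate. Average \eqref{eq:gain} over $Y=W_l$ and rearrange. With $k=m_s+1$, we obtain
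\begin{align}
H(l+e_s,m)&\le\frac{H(l,m+e_s)+\eta_kH(l,m)}{1+\eta_k},\label{eq:up}\\
H(l,m+e_s)&\le\frac{H(l+e_s,m)+\eta_kH(l,m)}{1+\eta_k}+\zeta_k.\label{eq:down}
\end{align}
Each fraction is the mean of $H$ after a random move. The move converts one example of task $s$ into the other kind with probability $1/(1+\eta_k)$, and loses it otherwise.

For each task with $n_s\ge1$, put
\[
\ell_s=\sum_{k=1}^{n_s}k^{-\alpha},\qquad
\Gamma_s=\big\lceil C_1\big(\ell_s+\log^\rho(eT/\delta)\big)\big\rceil ,
\]
where $C_1$ is a sufficiently large constant. Put $\Gamma_s=0$ for the other tasks, which play no role below. We have $\ell_s\le1+\log n_s$ in case (b), and $\ell_s\le2\sqrt{n_s}$ in case (c). So $2\Gamma_s+1\le\Delta_s$ once the constant in the theorem is large enough.

\paragraph{Upper bound.}
Start at $(n,0)$ and apply \eqref{eq:up} until no independent example remains. This gives $H(n,0)\le\E H(0,m^*)$ for a random vector $m^*$. The loss $n_s-m_s^*$ is stochastically at most $\sum_{k\le n_s}L_k$. Here $L_k$ counts the losses while $m_s=k-1$, and the $L_k$ are independent geometric variables on $\N$ with means $\eta_k$.

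Let $e^\theta=1+1/(2\eta_1)$, so that $\theta\ge1/(3\eta_1)$. Then
\[
\E e^{\theta L_k}=\frac1{1-\eta_k(e^\theta-1)}=\frac1{1-k^{-\alpha}/2}\le\exp(k^{-\alpha}).
\]
By Markov's inequality, $\PR(n_s-m_s^*>\Gamma_s)\le\exp(\ell_s-\Gamma_s/(3\eta_1))\le\delta/T$. Thus $m^*\ge n\ominus\Gamma$ with probability at least $1-\delta$, and
\[
H(n,0)\le H(0,n\ominus\Gamma)+\delta .
\]

\paragraph{Lower bound.}
Start at $(0,n\oplus2\Gamma)$. For each task with $n_s\ge1$, apply \eqref{eq:down} with $k=n_s+2\Gamma_s,\dots,\Gamma_s+1$. Then discard the remaining volume-sampled examples, which can only increase $H$. This gives, for a random vector $l^*$,
\[
H(0,n\oplus2\Gamma)\le\E H(l^*,0)+\sum_{s:\,n_s\ge1}\ \sum_{k>\Gamma_s}\zeta_k .
\]
Each inner sum is at most $C\exp(-c\,\Gamma_s^{1/\rho})\le\delta/(2T)$.

Task $s$ makes $n_s+\Gamma_s$ moves, and its loss is a sum of independent Bernoulli variables. For large $C_1$, the mean of this loss is at most
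\[
\sum_{k=\Gamma_s+1}^{n_s+2\Gamma_s}\eta_k\le\eta_1\ell_s+\Gamma_s\eta_{\Gamma_s}\le\eta_1\ell_s+\Gamma_s/4 .
\]
A Bernoulli variable $\xi$ satisfies $\E e^\xi\le e^{2\E\xi}$. So the loss exceeds $\Gamma_s$ with probability at most $\exp(2\eta_1\ell_s-\Gamma_s/2)\le\delta/(2T)$. Thus $l^*\ge n$ with probability at least $1-\delta/2$, and
\[
H(0,n\oplus2\Gamma)\le H(n,0)+\delta .
\]
The two bounds are \eqref{eq:exchange}. \qed

\subsection{Infinite Expansions}\label{app:infinite}
Consider an MLGP whose input kernel is $k(x,x')=\sum_{i\ge1}\lambda_i\psi_i(x)\psi_i(x')$, with $\sum_i\lambda_i<\infty$. The bounds on the task errors $\tr P_tG$ and $\tr P_tV$ remain valid, by truncating the expansion.

The truncated kernel matrices on the training and test inputs converge almost surely. Since the noise is positive, the posterior variance and $\det(K+D)$ are continuous functions of these matrices. The posterior variance is at most the prior variance at the test input. By Hadamard's inequality, the determinant is at most the product of the untruncated diagonal entries of $K+D$. The product of these two bounds is integrable, so dominated convergence applies to both designs.

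Finally, the truncated traces $\tr P_s\cG(U)$ converge uniformly in $u$, because the omitted terms are at most a constant times the tail of $\sum_i\lambda_i$. The truncated fixed points lie in $\prod_s[0,m_s]$, and each of their limit points solves the limiting equations. That solution is unique by the comparison argument of Lemma \ref{lem:fixed}. Hence $\epsilon_t^\star(m)$ converges as well.

\end{document}
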